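# A Computer-Free Proof of 0.935-Approximation for MAX 2SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matuura and Matsui obtained a 0.935-approximation algorithm for MAX 2SAT from a projection theorem for skewed distributions on spheres and a numerical search. The later proofs of better ratios are computer-assisted. We give a short proof, checkable by hand, that a different rounding of the same SDP relaxation has expected ratio at least 0.936. One change of variable reduces the analysis to two literals with equal bias, and the proof ends with a cubic inequality in one variable. For rational weights, we obtain a deterministic polynomial time algorithm with ratio 0.935. Our algorithm does not need the projection theorem, but we also prove that theorem, in full generality, from one Gaussian integral.

## 1 Introduction

An instance of MAX 2SAT has boolean variables $x_1,\dots,x_n$ and a set $C$ of clauses. We write $x_{i+n}$ for $\neg x_i$ and identify the clause $x_i\vee x_j$ with the pair $(i,j)$, where $i=j$ is allowed. Given weights $w_{ij}\ge0$, the problem is

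$$\text{(P)}\quad\text{maximize}\sum_{(i,j)\in C:\ x_i\vee x_j\text{ is true}}w_{ij}\quad\text{over all truth assignments.}$$

Goemans and Williamson [7] achieved the ratio 0.87856 by cutting the solution of a semidefinite programming (SDP) relaxation with a random hyperplane. Feige and Goemans [4] reached 0.931 by adding triangle inequalities and rotating the vectors. Matuura and Matsui [9] reached 0.935 by drawing the hyperplane from a skewed distribution, and they derandomized their algorithm. Their projection theorem transfers a distribution from the 2-dimensional sphere to higher dimensions. The ratio itself is evaluated by numerical integration on a grid of configurations.

Lewin, Livnat and Zwick [8] obtained 0.940, again numerically, by Gaussian threshold rounding. Austrin [1] analyzed a version in which the bias of each rounded variable is a fixed multiple of its SDP bias. Sjögren [13] certified the ratio 0.94016 by rigorous numerics, and Brakensiek, Huang and Zwick [2] determined the worst configurations with the help of interval arithmetic. In related work on cardinality constraints, Raghavendra and Tan [11] used a threshold rounding which preserves the biases exactly, and obtained the ratio 0.92 with computer assistance. We know of no earlier proof of the ratio 0.935 that avoids machine computation.

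This paper gives such a proof. We tilt the vector representing True into a new dimension and then apply the rounding of [11]. The tilt is an outward rotation in the sense of Zwick [14], applied to one vector only. It multiplies all biases by the target ratio, so that the linear terms of the analysis cancel, as they do in [1]. The new step is an analytic reduction to equal biases, which takes the place of the search over three parameters. The only numerical estimates we use are $\pi>3.14$ and $\arctan(1/2)<0.464$.

We thus recover the approximation guarantee of [9], both randomized and deterministic. We also give a short proof of its projection theorems and their corollaries. We do not certify the numerical value reported in [9] for the particular distribution chosen there, and our ratio is below that of [8].

Section 2 recalls the relaxation and Section 3 defines the rounding. Section 4 proves the ratio. Section 5, which is independent of the other sections, proves the projection theorem. Section 6 removes the randomness.

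## 2 Semi-Definite Programming Relaxation

We represent True by a unit vector $\boldsymbol v_0\in\mathbb R^{n+1}$ and each literal $x_i$ by a unit vector $\boldsymbol v_i\in\mathbb R^{n+1}$. Put

$$z_{ij}=\tfrac14(3+\boldsymbol v_0\cdot\boldsymbol v_i+\boldsymbol v_0\cdot\boldsymbol v_j-\boldsymbol v_i\cdot\boldsymbol v_j).$$

The relaxation is

$$\begin{aligned}
(\overline{\rm P})\quad\text{maximize}\quad&\sum_{(i,j)\in C}w_{ij}z_{ij}\\
\text{subject to}\quad&\boldsymbol v_{i+n}=-\boldsymbol v_i\qquad(1\le i\le n),\\
&|\boldsymbol v_0\cdot\boldsymbol v_i+\boldsymbol v_0\cdot\boldsymbol v_j|\le1+\boldsymbol v_i\cdot\boldsymbol v_j\qquad((i,j)\in C).
\end{aligned}$$

Every truth assignment gives a feasible solution of the same value, with $\boldsymbol v_i=\pm\boldsymbol v_0$. The last constraint consists of two of the four triangle inequalities in [4, 9]. Hence our analysis also applies to every feasible solution of the relaxation used there.

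## 3 Threshold Rounding with a Tilted Reference Vector

Let $\varphi$ be the standard normal density, and let $B(t)=\int_{-t}^t\varphi$. The function $B$ is an odd increasing bijection from $\mathbb R$ to $(-1,1)$, and it is concave on $[0,\infty)$.

Put $\beta=0.936$. Given a feasible solution of $(\overline{\rm P})$, add one coordinate, with unit vector $\boldsymbol e$, and define

$$\tilde{\boldsymbol v}_0=\beta\boldsymbol v_0+\sqrt{1-\beta^2}\,\boldsymbol e,\qquad b_i=\tilde{\boldsymbol v}_0\cdot\boldsymbol v_i=\beta\,\boldsymbol v_0\cdot\boldsymbol v_i,$$

$$\boldsymbol u_i=\frac{\boldsymbol v_i-b_i\tilde{\boldsymbol v}_0}{\sqrt{1-b_i^2}},\qquad t_i=B^{-1}(b_i).$$

The algorithm draws a standard Gaussian vector $\boldsymbol g\in\mathbb R^{n+2}$ and makes $x_i$ true when $\boldsymbol g\cdot\boldsymbol u_i<t_i$. Opposite literals receive opposite values with probability 1.

Let $X_i=\operatorname{sign}(t_i-\boldsymbol g\cdot\boldsymbol u_i)$. Since $\boldsymbol u_i$ is a unit vector, $\mathrm E X_i=b_i$. For a clause $(i,j)$, put

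$$p=\Pr[X_i=X_j],\qquad y=\frac{1+\boldsymbol v_i\cdot\boldsymbol v_j}2,\qquad\mu=\frac{|b_i+b_j|}2 .$$

We have $\mu<1$, and the triangle inequalities give $\mu\le y$. The clause is satisfied with probability

$$\tfrac14\mathrm E(3+X_i+X_j-X_iX_j)=1+\frac{b_i+b_j}4-\frac p2,$$

whereas $\beta z_{ij}=\beta+(b_i+b_j)/4-\beta y/2$. So this probability is at least $\beta z_{ij}$ exactly when

$$p-\beta y\le2(1-\beta)=0.128.\tag{1}$$

## 4 Main Theorem

**Theorem 1** *For every feasible solution of $(\overline{\rm P})$, the rounding of Section 3 satisfies each clause $(i,j)$ with probability at least $0.936\,z_{ij}$. In particular, for an optimal solution, the expected satisfied weight is at least $0.936$ times the optimal value of* (P).

We use one property of the function $\theta(t)=\arcsin B(t)$. It is the classical monotonicity of the probit weight function (see Sampford [12]), and we include a proof.

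**Lemma 1** *The derivative $\theta'$ is positive, even, and decreasing on $[0,\infty)$. Consequently, for all $r\ge0$ and $d\in\mathbb R$,*

$$0\le\frac{\theta(d+r)-\theta(d-r)}2\le\theta(r),\qquad\cos\theta(r)\ge e^{-r^2/2}.$$

*Proof.* The function $\theta'=2\varphi/\sqrt{1-B^2}$ is positive and even. For $t>0$, put $h=1-B^2-2\varphi B/t$. Then

$$(\log\theta')'=-\frac{t\,h}{1-B^2},\qquad h'=\frac{2\varphi}{t^2}\bigl[(1-t^2)B-2t\varphi\bigr].$$

The bracket vanishes at $0$ and has derivative $-2tB<0$. Thus $h$ decreases to its limit $0$ at infinity. Hence $h>0$ and $\theta'$ decreases.

It follows that, among intervals of length $2r$, the integral of $\theta'$ is largest on $[-r,r]$. This is the first assertion of the display. The second is $\theta'(r)\le\theta'(0)$. □

*Proof of Theorem 1.* We prove (1). Rename the indices of the clause as $1,2$. The standard normal variables $G_i=\boldsymbol g\cdot\boldsymbol u_i$ have correlation $\rho=\boldsymbol u_1\cdot\boldsymbol u_2$, and

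$$2y-1=b_1b_2+\rho\sqrt{(1-b_1^2)(1-b_2^2)}.\tag{2}$$

The case $\rho\ge0$ follows from the usual proof of Gebelein's inequality [6]. Expand $X_i=b_i+\sum_{k\ge1}c_{ik}H_k(G_i)$ in orthonormal Hermite polynomials. Then $\sum_kc_{ik}^2=1-b_i^2$, so Cauchy–Schwarz and (2) give

$$2p-1=\mathrm E X_1X_2=b_1b_2+\sum_{k\ge1}\rho^kc_{1k}c_{2k}\le2y-1 .$$

Hence $p\le y$, which implies (1).

From now on let $\rho=-\cos2\psi$ with $0\le\psi\le\pi/4$. By (2), $2y-1\le b_1b_2\le\mu^2$. Also $y\ge\mu\ge\mu^2$. So we can define $\omega\in[0,\pi/4]$ by

$$y=\mu^2+(1-\mu^2)\sin^2\omega.\tag{3}$$

Exchanging the indices, or negating both thresholds, changes none of $p,y,\mu$. We may therefore write $t_1=\sigma+\delta$ and $t_2=\sigma-\delta$ with $\sigma,\delta\ge0$.

Keep the thresholds fixed and regard $p$ as a function of $\rho$. At $\rho=-1$ it equals $\Pr[-t_2<G_1<t_1]=\mu$. Plackett's identity [10] says that the derivative of $\Pr[G_1<t_1,G_2<t_2]$ in $\rho$ is the joint density at $(t_1,t_2)$, which is

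$$\frac1{2\pi\sqrt{1-\rho^2}}\exp\Bigl(-\frac{\sigma^2}{1+\rho}-\frac{\delta^2}{1-\rho}\Bigr).$$

The derivative of $p$ is twice this. Integrating, we obtain

$$p=\mu+\frac2\pi\int_0^\psi\exp\Bigl(-\frac{\sigma^2}{2\sin^2\alpha}-\frac{\delta^2}{2\cos^2\alpha}\Bigr)\,\mathrm d\alpha.\tag{4}$$

**Step 1: reduction to equal biases.** Put $\tau=B^{-1}(\mu)$. We show that

$$p\le D(\mu,\omega):=\mu+\frac2\pi\int_0^\omega\exp\Bigl(-\frac{\tau^2}{2\sin^2\gamma}\Bigr)\,\mathrm d\gamma.\tag{5}$$

The right side is the value of (4) for the same $y$ and the equal biases $b_1=b_2=\mu$.

Write $\theta(t_1)=\xi+\eta$ and $\theta(t_2)=\xi-\eta$, and put $s=\sin\xi$ and $c=\cos\eta$. Since $b_i=\sin\theta(t_i)$, the addition formulas and (2) give

$$\mu=cs,\qquad y=s^2\cos^2\psi+c^2\sin^2\psi.\tag{6}$$

As $\theta$ is odd, Lemma 1 with $(d,r)=(\delta,\sigma)$ gives $0\le\xi\le\theta(\sigma)$. With $(d,r)=(\sigma,\delta)$ it gives $0\le\eta\le\theta(\delta)$. Therefore $c\ge\cos\theta(\delta)$, and $\mu\le cB(\sigma)\le B(c\sigma)$ by concavity. Thus

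$$c\ge e^{-\delta^2/2},\qquad c\sigma\ge\tau.\tag{7}$$

Now substitute $\sin\gamma=c\sin\alpha$ in (4). By (7) and Bernoulli's inequality,

$$\frac\sigma{\sin\alpha}\ge\frac\tau{\sin\gamma},\qquad
\Bigl(\frac{\mathrm d\alpha}{\mathrm d\gamma}\Bigr)^2=1+\frac{c^{-2}-1}{\cos^2\alpha}\le c^{-2/\cos^2\alpha}\le e^{\delta^2/\cos^2\alpha}.$$

So the factor containing $\delta$ absorbs the Jacobian, and the new integrand is at most that of (5). The new upper limit $\arcsin(c\sin\psi)$ is at most $\omega$, because (3), (6) and $\sin^2\psi\le1/2$ give

$$(1-\mu^2)(\sin^2\omega-c^2\sin^2\psi)=s^2(1-c^2)\bigl(1-(1+c^2)\sin^2\psi\bigr)\ge0 .$$

This proves (5).

**Step 2: a bound for equal biases.** If $\omega=0$, then (5) gives $p\le\mu\le y$ and we are done. Otherwise put $a=\tan\omega\in(0,1]$. Differentiate $D$ in $\mu>0$ with $\omega$ fixed, using $\mathrm d\tau/\mathrm d\mu=1/(2\varphi(\tau))$, and substitute $r=\tau\cot\gamma$. This gives

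$$\frac{\partial D}{\partial\mu}=1-2\int_{\tau/a}^\infty\varphi(r)\,\mathrm dr=B(\tau/a)\le\frac\mu a,$$

where the inequality is again the concavity of $B$. Since $D(0,\omega)=2\omega/\pi$,

$$p\le\frac2\pi\arctan a+\frac{\mu^2}{2a}.\tag{8}$$

**Step 3: one variable.** By (3), $y=(a^2+\mu^2)/(1+a^2)$. The constraint $\mu\le y$ therefore reads $(1-\mu)(a^2-\mu)\ge0$, that is, $\mu\le a^2$. From (8),

$$p-\beta y\le\frac2\pi\arctan a+\frac{\mu^2}{2a}-\beta\,\frac{a^2+\mu^2}{1+a^2}\le\frac2\pi\arctan a+\frac{a^3}2-\beta a^2 .$$

In the second inequality we replaced $\mu$ by $a^2$. This is allowed because $1+a^2\ge2a$ makes the coefficient of $\mu^2$ non-negative.

On $[0,1]$, the concave function $\arctan$ lies below its tangent at $1/2$, so $\arctan a\le0.064+0.8a$. As $2/\pi<0.637$, we get $\frac2\pi\arctan a\le0.041+0.51a$. Hence

$$\begin{aligned}
0.128-(p-\beta y)&\ge0.087-0.51a+0.936a^2-0.5a^3\\
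&=\tfrac12(a-0.4)^2(1.072-a)+(0.00124-0.0012a).
\end{aligned}$$

Both terms are non-negative for $a\le1$. This proves (1). □

## 5 Projection of Skewed Distributions on Spheres

Let $n\ge2$, let $\boldsymbol S_n$ be the unit sphere of $\mathbb R^{n+1}$, and let $\boldsymbol v_0$ be the first coordinate vector. Project a point of $\boldsymbol S_n$ to its first three coordinates and normalize the result. This map sends a measure with density $f$ on $\boldsymbol S_n$ to a measure on $\boldsymbol S_2$, whose density we denote by $\widehat f$. For real $d\ge0$, put

$$A(d)=\Bigl(\int_0^\infty r^de^{-\pi r^2}\,\mathrm dr\Bigr)^{-1}=\frac{2\pi^{(d+1)/2}}{\Gamma((d+1)/2)} .$$

When $d$ is an integer, this is the area of $\boldsymbol S_d$.

The next statement contains Theorems 1 and 2 of [9], with the normalizing constant absorbed in the coefficients. The proof uses the standard Gaussian method for integrating over a sphere (see Folland [5]). Gaussian coordinates also appear in Section 6 of [9], where the projected density is computed by successive substitutions. Homogeneity makes that computation unnecessary.

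**Theorem 2** *Let $f(\boldsymbol v)=\sum_{t\in T}a_t|\boldsymbol v_0\cdot\boldsymbol v|^t$ on $\boldsymbol S_n$, with real coefficients. Suppose that $T$ is a finite set of non-negative reals, or that $T=\{0,1,2,\dots\}$ and the series converges everywhere on $\boldsymbol S_n$. Then*

$$\widehat f(\boldsymbol v)=\sum_{t\in T}\frac{A(n+t)}{A(2+t)}\,a_t|\boldsymbol v_0\cdot\boldsymbol v|^t .$$

*Proof.* Fix $t$ and a Borel set $E\subseteq\boldsymbol S_2$. Let $F(\boldsymbol x)=|x_0|^t$ if $(x_0,x_1,x_2)$ is a positive multiple of a point of $E$, and let $F(\boldsymbol x)=0$ otherwise. Since $F$ is homogeneous of degree $t$, polar coordinates give, for each integer $d\ge2$,

$$\int_{\mathbb R^{d+1}}F(\boldsymbol x)e^{-\pi\|\boldsymbol x\|^2}\,\mathrm d\boldsymbol x=\frac1{A(d+t)}\int_{\boldsymbol S_d}F\,\mathrm ds .$$

The left side does not depend on $d$, because each extra coordinate contributes a factor 1. Comparing $d=n$ with $d=2$ proves the theorem for one power, and hence for finite sums.

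An everywhere convergent series converges at $\boldsymbol v_0$, so it converges uniformly by Abel's theorem. The map $f\mapsto\widehat f$ preserves uniform convergence, since it is linear, positive, and sends constants to constants. □

We also recover Corollaries 1 and 2 of [9].

**Corollary 1** *Let $T$ be a finite set of non-negative reals or $\{0,1,2,\dots\}$. Let $f'=\sum_{t\in T}a_t|\boldsymbol v_0\cdot\boldsymbol v|^t$ be a probability density on $\boldsymbol S_2$ with all $a_t\ge0$. Then*

$$f=\sum_{t\in T}\frac{A(2+t)}{A(n+t)}\,a_t|\boldsymbol v_0\cdot\boldsymbol v|^t$$

*is a probability density on $\boldsymbol S_n$, and $\widehat f=f'$.*

*Proof.* Apply Theorem 2 to the partial sums and use monotone convergence. Projection preserves total mass. □

## 6 Derandomization

The gap between 0.936 and 0.935 allows a constant error in each clause, so it is enough to search a sample space of bounded independence. This approach to SDP rounding is known, and Diakonikolas, Kane and Nelson [3] give quantitative bounds. We need only the following qualitative form.

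Given $kN$ uniform signs $\zeta_{lh}$ which are $k$-wise independent, define $\boldsymbol g'\in\mathbb R^N$ by $g'_l=k^{-1/2}\sum_{h=1}^k\zeta_{lh}$. Let $\boldsymbol g\in\mathbb R^N$ be standard Gaussian.

**Lemma 2** *For every $\varepsilon>0$ there is a $k$ with the following property. For every $N$, every such $\boldsymbol g'$, and all unit vectors $\boldsymbol u,\boldsymbol u'$, the joint distribution functions of $(\boldsymbol g'\cdot\boldsymbol u,\boldsymbol g'\cdot\boldsymbol u')$ and $(\boldsymbol g\cdot\boldsymbol u,\boldsymbol g\cdot\boldsymbol u')$ differ by at most $\varepsilon$ everywhere.*

*Proof.* Otherwise choose a counterexample for each $k$, and pass to a subsequence on which $\boldsymbol u\cdot\boldsymbol u'$ tends to some $\rho$.

The first pair consists of two linear forms in the signs. Their coefficient vectors have norm 1, inner product $\boldsymbol u\cdot\boldsymbol u'$, and entries of absolute value at most $k^{-1/2}$. Expand a mixed moment of fixed degree $d\le k$. Replacing the signs by independent standard normal variables changes only the terms in which every index occurs an even number of times and some index occurs at least four times. These terms contribute $O_d(1/k)$.

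By the method of moments, both pairs therefore converge in distribution to a standard normal pair with correlation $\rho$. Its distribution function is continuous, even when $\rho=\pm1$, so the distribution functions converge uniformly. This is a contradiction. □

**Theorem 3** *MAX 2SAT with non-negative rational weights has a deterministic polynomial time $0.935$-approximation algorithm.*

*Proof.* Take $\varepsilon=10^{-4}$, the constant $k$ of Lemma 2, and $N=n+2$. Let $W$ be the total weight and OPT the optimal value of (P). A uniformly random assignment shows that $W\le2\,\mathrm{OPT}$. By semidefinite programming, as in [7], compute in polynomial time a feasible solution of $(\overline{\rm P})$ with value at least $\mathrm{OPT}-\varepsilon W$.

Take a field of size $2^q$ with $kN\le2^q<2kN$. Evaluate a random polynomial of degree less than $k$ at $kN$ distinct points, and read one bit of each value. This gives $k$-wise independent signs from a sample space of size at most $(2kN)^k$.

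For each sample point and each $i\le n$, compute $t_i-\boldsymbol g'\cdot\boldsymbol u_i$ to within $\varepsilon$, and make $x_i$ true if the computed value is positive. This takes polynomial time, as $|b_i|\le\beta<1$. Output the best assignment found.

A literal $x_i$, negated or not, can be false only if $\boldsymbol g'\cdot\boldsymbol u_i\ge t_i-\varepsilon$. Apply Lemma 2 to $-\boldsymbol u_i,-\boldsymbol u_j$, and use $\varphi<1/2$ to account for the two shifted thresholds. The probability that clause $(i,j)$ fails then exceeds its value under Gaussian rounding by at most $2\varepsilon$. By Theorem 1, the average satisfied weight over the sample space is at least

$$\beta(\mathrm{OPT}-\varepsilon W)-2\varepsilon W\ge(\beta-6\varepsilon)\,\mathrm{OPT}\ge0.935\,\mathrm{OPT}.$$

The best assignment is at least as good as the average. □

## 7 Conclusion

We proved without machine computation that MAX 2SAT can be approximated within 0.935, with or without randomness. The main point is that, for negatively correlated Gaussians, bias-preserving rounding is worst at equal biases once the inner product and the sum of the biases are fixed. The triangle inequality then leaves a single variable. We also derived the projection theorem of Matuura and Matsui by evaluating one Gaussian integral in two different dimensions.

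## References

1. P. Austrin, "Balanced Max 2-Sat might not be the hardest", *Proc. of 39th STOC*, 2007, 189–197.
2. J. Brakensiek, N. Huang and U. Zwick, "Tight approximability of MAX 2-SAT and relatives, under UGC", *Proc. of SODA*, 2024; arXiv:2310.12911.
3. I. Diakonikolas, D. M. Kane and J. Nelson, "Bounded independence fools degree-2 threshold functions", *Proc. of 51st FOCS*, 2010; arXiv:0911.3389.
4. U. Feige and M. X. Goemans, "Approximating the value of two prover proof systems, with applications to MAX 2SAT and MAX DICUT", *Proc. of 3rd ISTCS*, 1995, 182–189.
5. G. B. Folland, "How to integrate a polynomial over a sphere", *American Mathematical Monthly*, 108(2001), 446–448.
6. H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung", *ZAMM*, 21(1941), 364–379.
7. M. X. Goemans and D. P. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming", *Journal of the ACM*, 42(1995), 1115–1145.
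8. M. Lewin, D. Livnat and U. Zwick, "Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems", *Proc. of 9th IPCO*, 2002, 67–82.
9. S. Matuura and T. Matsui, "0.935-approximation randomized algorithm for MAX 2SAT and its derandomization", Technical Report METR 2001-03, University of Tokyo, 2001.
10. R. L. Plackett, "A reduction formula for normal multivariate integrals", *Biometrika*, 41(1954), 351–360.
11. P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies", *Proc. of SODA*, 2012; arXiv:1110.1064.
12. M. R. Sampford, "Some inequalities on Mill's ratio and related functions", *Annals of Mathematical Statistics*, 24(1953), 130–132.
13. H. Sjögren, *Rigorous analysis of approximation algorithms for MAX 2-CSP*, Master's thesis, KTH Royal Institute of Technology, 2009.
14. U. Zwick, "Outward rotations: a tool for rounding solutions of semidefinite programming relaxations, with applications to MAX CUT and other problems", *Proc. of 31st STOC*, 1999, 679–687.
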